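# A self-preconditioning conjugate gradient method with Armijo searches and an accelerated rate in the best fixed metric

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shi, Chen and Zhu showed that the gradients tend to zero for a conjugate gradient method built on a modified secant equation and an Armijo-type search. Their proof uses uniform convexity and gives no rate. We follow each safeguarded conjugate gradient step by accelerated three-term steps whose preconditioner is learned during the run. The gradients then tend to zero for every $C^1$ function that is bounded below and has a Lipschitz gradient on an open convex set containing the initial level set. Suppose also that $Q/\kappa\preceq\nabla^2f+\rho I\preceq Q$ holds on $R^n$ in a first-order sense, for an unknown positive definite $Q\succeq\rho I$ in a prescribed class, such as all symmetric or all diagonal matrices. Then a gradient of norm at most $\varepsilon$ is found in $O(\sqrt\kappa\,\rho\Delta\varepsilon^{-2})$ evaluations if $\rho>0$, where $\Delta$ is the initial gap, and in $O(\sqrt\kappa\ln(1/\varepsilon))$ evaluations if $\rho=0$. Both bounds carry an additive term of at most $n\sqrt\kappa$ times logarithmic factors. No problem constant is an input.

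**KEYWORDS:** unconstrained optimization; conjugate gradient method; modified secant vector; Armijo-type search; optimal preconditioning; global convergence

## I. INTRODUCTION

Conjugate gradient methods minimize a smooth function $f:R^n\to R$ using only its values and its gradient $g$. With $g_k=g(x_k)$, they take steps

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1.2}$$

Many choices of $\beta_k$ come from a secant equation, which relates a step $s$ to the change $y$ in the gradient. Zhang, Deng and Chen [2] corrected $y$ by function values, and Yabe and Takano [3] used that correction in (1.2). Li and Fukushima [4] added a multiple of $s$ to $y$ to handle nonconvexity.

Shi, Chen and Zhu [1] combined a modified secant equation with an Armijo-type search. Their main theorem states that $\|g_k\|\to0$ when $f$ is bounded below and $g$ is Lipschitz. However, their initial trial step and their bound on the secant vector both contain a modulus $M$ of uniform convexity.

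Quantitative results are known for other methods. Let $L$ be the Lipschitz constant of $g$, let $\Delta=f(x_0)-\inf f$, and consider the cost of reaching $\|g\|\le\varepsilon$.

- Restarted conjugate gradient methods with Armijo steps have complexity $O(\varepsilon^{-2})$ [5].
- For uniformly convex $f$, Nesterov's bound $O(\sqrt{L/M}\ln(1/\varepsilon))$ [6] also holds for a safeguarded conjugate gradient method [7].
- If $f+\frac m2\|\cdot\|^2$ is convex, the best known dimension-free leading term is $O(\sqrt{Lm}\,\Delta\varepsilon^{-2})$. See [8], and [9] for a parameter-free method without a logarithmic factor.
- Better powers of $\varepsilon$ are available under a Lipschitz Hessian [10, 11, 12], which we do not assume.

These constants are Euclidean, and a preconditioner can reduce them by an arbitrarily large factor. Suppose that

$$Q/\kappa\preceq\nabla^2f(x)+\rho I\preceq Q\qquad\text{for all }x,\tag{1.3}$$

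where $Q$ is unknown. For $\rho=0$ and diagonal $Q$, the multidimensional backtracking of Kunstner, Portella, Schmidt and Harvey [13] has leading term $\sqrt n\,\kappa\ln(1/\varepsilon)$. Gao, Chu, Ye and Udell [14] lowered this to $\kappa\ln(1/\varepsilon)$, asymptotically and for general classes of matrices. These two papers are the closest to ours. The global linear rate proved for BFGS in [15] is also unaccelerated.

We keep the conclusion of [1] without any convexity. Under (1.3) we obtain the leading terms

$$\sqrt\kappa\,\ln(1/\varepsilon)\quad(\rho=0),\qquad\qquad\sqrt\kappa\,\rho\Delta\varepsilon^{-2}\quad(\rho>0).$$

One run achieves them simultaneously for every $Q\succeq\rho I$ in the chosen class. Scalar $Q$ recovers the leading terms of [6, 9], and general $Q$ replaces the factor $\kappa$ of [14] by $\sqrt\kappa$. To our knowledge, neither bound was known for an unknown $Q$.

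The method differs from that of [1]. Its outer step has the form (1.2) and may use the $\beta_k$ of [1] after clipping. That step secures convergence by the classical spacer-step argument. The speed comes from inner three-term steps with Nesterov's coefficients.

Several ingredients are borrowed:

- Secant preconditioners for conjugate gradients appear in [16].
- For full matrices our update is Shor's space dilation [17], and matrix classes like ours are used in [18].
- Our potential is the S-divergence [19], used in the manner of Byrd and Nocedal [20].
- Proximal regularization, and extracting information from a failure of acceleration, follow [8, 10].
- Restart tests on successive decreases appear in [21], and parameter grids for restarts in [22, 23].

The new point is that both ways in which acceleration can fail yield an update that lowers the same potential by a fixed amount.

## II. NEW CONJUGATE GRADIENT METHOD

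Write $\|v\|_B^2=v^TBv$ and $f_*=\inf f$. One *evaluation* returns $f$ and $g$ at one point. Arithmetic is exact, and $C$ denotes absolute constants. The basic assumptions are those stated in the theorem of [1].

**H 2.1** *$f$ is $C^1$ on $R^n$ and $f_*>-\infty$.*

**H 2.2** *$g$ is $L$-Lipschitz on an open convex set containing $\{x:f(x)\le f(x_0)\}$.*

Fix a linear space $\mathcal S$ of symmetric $n\times n$ matrices that contains $I$ and is closed under squaring. Examples are all symmetric matrices, the diagonal matrices, and the block diagonal matrices with given blocks. Let $\Pi$ be the orthogonal projection onto $\mathcal S$ for the trace inner product.

**Definition 2.1** *Let $\rho\ge0$ and $\kappa\ge1$, and let $Q\in\mathcal S$ be positive definite with $Q\succeq\rho I$. We call $(\rho,\kappa,Q)$ a curvature bound for $f$ if, for all $x,s\in R^n$,*

$$\frac1{2\kappa}\|s\|_Q^2\le f(x+s)-f(x)-g(x)^Ts+\frac\rho2\|s\|^2\le\frac12\|s\|_Q^2.\tag{2.1}$$

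*If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $Q$, we put*

$$\chi=\frac{\lambda_n}{\lambda_1},\qquad D=\min_{\lambda_1\le t\le\lambda_n}\sum_{i=1}^n\Big|\ln\frac{\lambda_i}t\Big|.\tag{2.2}$$

For $C^2$ functions, (2.1) is (1.3). Always $D\le n\ln\chi$, and $D=0$ for scalar $Q$.

For positive definite $B\in\mathcal S$, define

$$U(B,v)=B+\frac{\Pi(vv^T)}{v^TB^{-1}v}\quad(v\ne0),\qquad U(B,0)=B.$$

**Proposition 2.1** *The matrices $B^{-1}$ and $U(B,v)$ belong to $\mathcal S$, and $U(B,v)\succeq B$.*

Proof. For $X,Y\in\mathcal S$ we have $XY+YX=(X+Y)^2-X^2-Y^2\in\mathcal S$. Hence $\mathcal S$ contains every polynomial in $X$. This includes the negative part $X_-\succeq0$ of $X$, and $X^{-1}$ when it exists. For $X=\Pi(vv^T)$,

$$0\le v^TX_-v=\operatorname{tr}(XX_-)=-\operatorname{tr}(X_-^2),$$

so $X\succeq0$. ∎

For positive definite $B$ and $P$, let $\mu_i$ be the eigenvalues of $B^{-1}P$ and set

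$$\Phi(B,P)=\ln\det\frac{B+P}2-\frac12\ln\det B-\frac12\ln\det P=\sum_i\ln\cosh\Big(\frac{\ln\mu_i}2\Big).$$

The last expression shows that

$$0\le\Phi(B,P)=\Phi(B^{-1},P^{-1})\le\frac12\sum_i|\ln\mu_i|.\tag{2.3}$$

**Proposition 2.2** *Let $B,P\in\mathcal S$ be positive definite, and let $v\ne0$ satisfy $\|v\|_{P^{-1}}^2\le\frac14\|v\|_{B^{-1}}^2$. Then*

$$U(B,v)\preceq B+\tfrac14P,\qquad\Phi(U(B,v),P)\le\Phi(B,P)-\tfrac1{12}.$$

Proof. Put $E=U(B,v)-B\succeq0$. Since $B^{-1},P^{-1}\in\mathcal S$, we have $\operatorname{tr}(B^{-1}E)=1$ and $\operatorname{tr}(P^{-1}E)\le\frac14$. The first relation gives $\det(B+E)\ge2\det B$. The second gives $E\preceq P/4$ and

$$\ln\det(B+P+E)-\ln\det(B+P)\le\operatorname{tr}\big((B+P)^{-1}E\big)\le\tfrac14.$$

Thus $\Phi$ falls by at least $\frac12\ln2-\frac14>\frac1{12}$. ∎

**The outer Armijo search.** In (1.2) we allow any $\beta_k$ with

$$|\beta_k|\,\|d_{k-1}\|\le\tfrac12\|g_k\|.\tag{2.4}$$

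For instance, one may clip the formula of [1] to this interval and use $0$ where it is undefined. With $\alpha_{-1}=1$, let $\alpha_k$ be the largest $\alpha\in\{\alpha_{k-1},\alpha_{k-1}/2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\tfrac12\alpha g_k^Td_k.\tag{2.5}$$

**A cycle.** The data are a function $F=f+\frac\sigma2\|\cdot-u_0\|^2$, a matrix $B$, a step $\eta>0$, an integer $T\ge1$ and a starting point $z_1=u$. For $j=1,\dots,T$, put $G_j=\nabla F(z_j)$ and $p_j=z_j-\eta B^{-1}G_j$, and test the Armijo inequality

$$F(p_j)\le F(z_j)-\frac\eta2\|G_j\|_{B^{-1}}^2.\tag{2.6}$$

If it fails, the cycle is *rejected* and returns the modified secant vector

$$\bar y=g(p_j)-g(z_j)+\sigma(p_j-z_j).\tag{2.7}$$

Otherwise set $z_{j+1}=z_j+\eta q_j$, where $q_1=-B^{-1}G_1$ and

$$q_j=-B^{-1}G_j+\frac{j-1}{j+2}\,q_{j-1}-\frac{j-1}{j+2}\,B^{-1}(G_j-G_{j-1})\quad(j\ge2).\tag{2.8}$$

If all $T$ tests hold, the cycle is *accepted* and returns a point $u^+\in\{p_1,\dots,p_T\}$ with the least value of $F$. In either case we say that its *work* is $T$. It uses at most $2T$ evaluations.

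The *record* $\gamma$ is the least value of $\|g\|$ at $x_0$ and at all points $u_i$, $i\ge0$, produced so far by the iteration below. The method stops if $\gamma=0$.

**Iteration $k$**, with a triple $(\sigma,\eta,T)$ and a current matrix $B$:

*Step 1.* Compute $u_0=x_k+\alpha_kd_k$ from (1.2), (2.4) and (2.5). Let $\gamma_k$ be the current record, and put $F=f+\frac\sigma2\|\cdot-u_0\|^2$.

*Step 2.* For $i=1,2,\dots$, perform a cycle from $u_{i-1}$. If it is accepted, call its output $u_i$ and put $\delta_i=F(u_{i-1})-F(u_i)$. Leave the loop as soon as one of the following applies, tested in this order.

- (a) The cycle is rejected. Set $B:=U(B,\bar y)$.
- (b) $i\ge2$ and $\delta_i>\delta_{i-1}/2$. Set $B:=U(B^{-1},u_i-u_{i-2})^{-1}$.
- (c) $\sigma>0$, $i=1$ and $\delta_1\ge\gamma_k^2/(128\sigma)$. Call the iteration *productive*.
- (d) $\sigma>0$ and $\|g(u_i)\|\le\gamma_k/2$.
- (e) The current run or sweep, defined below, is over.

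*Step 3.* Let $x_{k+1}$ be a point with the least value of $f$ among the points $u_0,u_1,\dots$ of this iteration.

It remains to choose the triples. We use $\sigma=0$ or $\sigma=2^a$, together with $\eta=2^b$ and $T=2^c$, for integers $a,b$ and $c\ge0$. The *height* of a triple is $h=1+\max\{|a|,|b|,c\}$, with $a=0$ when $\sigma=0$. For a budget $W$, its *allowance* is

$$A=\Big\lfloor\frac W{20h^4T}\Big\rfloor.$$

A *run* of a triple sets $B=I$ and performs iterations from the current iterate. Let $\nu$ be the number of its cycles so far, and let $\gamma'$ be the record at its start. Its *credit* is

$$e=\begin{cases}\text{the number of its productive iterations},&\sigma>0,\\ \lfloor2\log_2(\gamma'/\gamma)\rfloor,&\sigma=0.\end{cases}$$

The credit is updated after every cycle, and the run is over as soon as $\nu\ge A+e$.

**Algorithm:**

*Step 0.* Choose $x_0$ and set $W=32$.

*Step 1 (first sweep).* Run the triples with $\sigma=0$ and $A\ge1$, in nondecreasing order of $T$.

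*Step 2 (second sweep).* Run the triples with $\sigma>0$ and $A\ge1$, in nondecreasing order of $\sigma T$.

*Step 3.* Double $W$ and return to Step 1.

A sweep is *cut off*, together with its current run, after any cycle that brings the total work of the sweep to $2W$ or more. The two sweeps with the same $W$ form a *stage*.

Each sweep has work at most $3W$. It contains at most $12h^2$ triples of height $h$, so

$$\sum_{\text{triples of a sweep}}TA\le\frac{12W}{20}\sum_{h\ge1}h^{-2}\le W.\tag{2.9}$$

An iteration stores $B$, $B^{-1}$ and a fixed number of vectors. Its storage and its arithmetic per evaluation are $O(n)$ for diagonal $\mathcal S$, and $O(n^2)$ for full $\mathcal S$ by the Sherman–Morrison formula.

## III. GLOBAL CONVERGENCE OF THE ALGORITHM

**Lemma 3.1** *Under H 2.1 and H 2.2, the outer search is well defined, $\alpha_k\ge\underline\alpha:=\min\{1,1/(9L)\}$, and*

$$f(x_{k+1})\le f(x_k)-\tfrac14\underline\alpha\|g_k\|^2.$$

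*Moreover, $f(x_k)$ is at most the value of $f$ at every point counted in the record before iteration $k$.*

Proof. Assume inductively that $f(x_k)\le f(x_0)$. By (2.4), $g_k^Td_k\le-\frac12\|g_k\|^2$ and $\|d_k\|\le\frac32\|g_k\|$. Hence

$$\bar\alpha:=\frac{-g_k^Td_k}{L\|d_k\|^2}\ge\frac2{9L}.$$

Let $\alpha'>0$ be the supremum of those $\alpha$ for which $f\le f(x_k)$ on the segment $[x_k,x_k+\alpha d_k]$. On such a segment H 2.2 gives

$$f(x_k+\alpha d_k)\le f(x_k)+\alpha g_k^Td_k+\tfrac12L\alpha^2\|d_k\|^2.$$

So (2.5) holds for $\alpha\le\min\{\alpha',\bar\alpha\}$. If $\alpha'\le\bar\alpha$, then $f(x_k+\alpha'd_k)<f(x_k)$, and continuity contradicts the definition of $\alpha'$. Thus (2.5) holds for all $\alpha\le\bar\alpha$, and $\alpha_k\ge\min\{\alpha_{k-1},\bar\alpha/2\}\ge\underline\alpha$. The remaining claims follow from (2.5) and the choice of $x_{k+1}$. ∎

The next lemma is Nesterov's estimate, with the proof of [24]. We include it because we need it at points other than the minimizer.

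**Lemma 3.2** *An accepted cycle from $u$ satisfies*

$$F(u)-F(u^+)\ge\frac\eta2\|\nabla F(u)\|_{B^{-1}}^2.\tag{3.1}$$

*If $F$ is convex, then for every $w\in R^n$,*

$$F(u^+)-F(w)\le\frac{2\|w-u\|_B^2}{\eta T^2}.\tag{3.2}$$

Proof. Inequality (3.1) follows from (2.6) with $j=1$.

For (3.2) we may assume $F(w)\le F(u^+)$. With $p_0=u$, all the numbers $\xi_j=F(p_j)-F(w)$ are then nonnegative. Put

$$\tau_j=\frac{j+1}2,\qquad v_0=u,\qquad v_j=\tau_jp_j-(\tau_j-1)p_{j-1}.$$

Formula (2.8) says that $z_{j+1}=p_j+\frac{\tau_j-1}{\tau_{j+1}}(p_j-p_{j-1})$. Hence $\tau_jz_j-(\tau_j-1)p_{j-1}=v_{j-1}$ for $j\ge1$.

By convexity and (2.6), every $x$ satisfies

$$F(p_j)-F(x)\le G_j^T(z_j-x)-\frac\eta2\|G_j\|_{B^{-1}}^2=\frac{\|z_j-x\|_B^2-\|p_j-x\|_B^2}{2\eta}.$$

Take $x=(1-\tau_j^{-1})p_{j-1}+\tau_j^{-1}w$, use convexity again and multiply by $\tau_j^2$. This gives

$$\tau_j^2\xi_j-\tau_j(\tau_j-1)\xi_{j-1}\le\frac{\|v_{j-1}-w\|_B^2-\|v_j-w\|_B^2}{2\eta}.$$

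Since $\tau_1=1$ and $\tau_j(\tau_j-1)\le\tau_{j-1}^2$, summation yields $\tau_T^2\xi_T\le\|u-w\|_B^2/(2\eta)$. This implies (3.2). ∎

For the next two lemmas, assume H 2.1 and fix a curvature bound $(\rho,\kappa,Q)$. We use the following standard fact [6, Theorem 2.1.5, after a linear change of variables]. If a differentiable $F$ satisfies $0\le F(x+s)-F(x)-\nabla F(x)^Ts\le\frac\Lambda2\|s\|_Q^2$ for all $x,s$, then

$$\|\nabla F(x+s)-\nabla F(x)\|_{Q^{-1}}^2\le\Lambda\,\big(\nabla F(x+s)-\nabla F(x)\big)^Ts.\tag{3.3}$$

Applied to $f+\frac\rho2\|\cdot\|^2$, this shows that H 2.2 holds with $L=\lambda_n+\rho\le2\lambda_n$. Taking $s=-g(x)/\lambda_n$ in (2.1) also gives

$$\|g(x)\|^2\le2\lambda_n(f(x)-f_*).\tag{3.4}$$

Let $t$ attain the minimum in (2.2), and put $P=Q/t$. The *matched triple* is the triple of the grid with

$$\frac1{64}<\eta t\le\frac1{32},\qquad56\sqrt\kappa\le T<112\sqrt\kappa,$$

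and with $\sigma=0$ if $\rho=0$, or $2\rho\le\sigma<4\rho$ if $\rho>0$. For this triple, (2.1) and $Q\succeq\rho I$ give

$$\max\Big\{\frac{\|s\|_Q^2}{2\kappa},\frac\sigma4\|s\|^2\Big\}\le F(x+s)-F(x)-\nabla F(x)^Ts\le2\|s\|_Q^2.\tag{3.5}$$

These bounds do not depend on the center $u_0$. This is why the matrix can be carried from one iteration to the next.

**Lemma 3.3** *In a run of the matched triple, cases (a) and (b) occur at most $6D$ times in total. Throughout the run, $B\preceq KI$ with $K=1+2D\chi$.*

Proof. *Case (a).* Let $s=p_j-z_j$ be the rejected step. It is nonzero, because (2.6) holds when $G_j=0$. Convexity and the failure of (2.6) give

$$\bar y^Ts\ge F(z_j+s)-F(z_j)-G_j^Ts>\frac{\|s\|_B^2}{2\eta}.$$

By the Cauchy–Schwarz inequality and (3.3) with $\Lambda=4$,

$$\|\bar y\|_{B^{-1}}^2\ge\frac{(\bar y^Ts)^2}{\|s\|_B^2}\ge\frac{\bar y^Ts}{2\eta}\ge\frac{\|\bar y\|_{Q^{-1}}^2}{8\eta}=\frac{\|\bar y\|_{P^{-1}}^2}{8\eta t}\ge4\|\bar y\|_{P^{-1}}^2.$$

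By Proposition 2.2, the update lowers $\Phi(B,P)$ by at least $1/12$ and adds at most $P/4$ to $B$.

*Case (b).* Put

$$s=u_i-u_{i-2},\qquad\bar u=\frac{u_i+u_{i-2}}2,\qquad R=\frac{\|s\|_B^2}{\eta T^2}.$$

Here $s\ne0$, since $\delta_i>\delta_{i-1}/2\ge0$. Apply (3.2) to the cycle from $u_{i-2}$ to $u_{i-1}$, first with $w=u_i$ and then with $w=\bar u$. We obtain

$$\delta_i\le2R,\qquad F(u_{i-1})-F(\bar u)\le R/2.$$

Now use (3.5) at $\bar u$ with the displacements $\pm s/2$, and recall that $\delta_{i-1}<2\delta_i$:

$$\frac{\|s\|_Q^2}{8\kappa}\le\frac{F(u_{i-2})+F(u_i)}2-F(\bar u)=\frac{\delta_{i-1}-\delta_i}2+F(u_{i-1})-F(\bar u)\le\frac32R.$$

Therefore

$$\|s\|_P^2\le\frac{12\kappa}{\eta tT^2}\|s\|_B^2\le\frac{768}{3136}\|s\|_B^2\le\frac14\|s\|_B^2.$$

Proposition 2.2 now applies to $B^{-1}$, $P^{-1}$ and $s$. By the symmetry in (2.3), this update also lowers $\Phi(B,P)$ by at least $1/12$. It increases $B^{-1}$, so it decreases $B$.

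The potential starts at $\Phi(I,P)\le D/2$ and is never negative. Hence there are at most $6D$ updates, and $B\preceq I+\frac32DP\preceq KI$. ∎

Define

$$\ell_0=\ln(3+\kappa+D+\lambda_n+\lambda_1^{-1}),\qquad\ell=\ell_0+\ln(1+\rho^{-1}+\Delta\varepsilon^{-2})\quad(\rho>0).$$

**Lemma 3.4** *Consider a run of the matched triple that ends with $\gamma>\varepsilon>0$. At its end $\nu-e\le X$, where*

$$X=C(1+D)\ell_0\quad\text{if }\rho=0,\qquad X=C(D+\ell)\ell\quad\text{if }\rho>0.$$

Proof. Suppose that iteration $k$ continues beyond its $i$th cycle. Then (a) and (b) have not occurred in it, so $\delta_r\le2^{1-r}\delta_1$ for $r\le i$. Also $\delta_1\le f(x_k)-f_*$. From (3.1), Lemma 3.3 and $1/\eta<64\lambda_n$ we get

$$\|\nabla F(u_{i-1})\|^2\le\frac{2K}\eta\delta_i\le256K\lambda_n2^{-i}(f(x_k)-f_*).\tag{3.6}$$

*The case $\rho=0$.* Here $F=f$. An iteration with $r$ cycles contains a recorded point $u$ with

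$$\|g(u)\|^2\le512K\lambda_n2^{-r}(f(x_k)-f_*).$$

For $r\ge2$ this is (3.6) with $i=r-1$. For $r=1$ it follows from (3.4) at $u_0$.

Let $\gamma_-$ and $\gamma_+$ be the records before and after the iteration. The lower bound in (2.1) gives $f(x)-f_*\le\kappa\|g(x)\|^2/(2\lambda_1)$ for every $x$. By the last claim of Lemma 3.1, $f(x_k)-f_*\le\kappa\gamma_-^2/(2\lambda_1)$. Hence

$$r\le\log_2(256K\kappa\chi)+2\log_2(\gamma_-/\gamma_+).$$

Every iteration of the run except the last ends in (a) or (b), so there are at most $6D+1$ iterations. Summing over them gives

$$\nu\le(6D+1)\log_2(256K\kappa\chi)+e+1,$$

as required.

*The case $\rho>0$.* Suppose that an iteration continues beyond cycle $i\ge2$. Put $u=u_{i-1}$, $G=\nabla F(u)$ and $\zeta=\sigma\|u-u_0\|$. Since (c) did not occur,

$$F(u_0)-F(u)\le2\delta_1<\frac{\gamma_k^2}{64\sigma}.$$

By (3.5),

$$\frac\sigma4\|u-u_0\|^2\le F(u_0)-F(u)+\|G\|\,\|u-u_0\|.$$

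Thus $\zeta^2\le\gamma_k^2/16+4\|G\|\zeta$, so $\zeta\le\gamma_k/4+4\|G\|$. It follows that

$$\|g(u)\|\le\|G\|+\zeta\le5\|G\|+\gamma_k/4.$$

Since (d) did not occur at $u$, we conclude that $\|G\|>\gamma_k/20>\varepsilon/20$. Then (3.6) gives $2^i\le CK\lambda_n\Delta\varepsilon^{-2}$. So every iteration of the run has at most $C\ell$ cycles.

A productive iteration has one cycle and earns one credit. Among the other iterations, at most $6D$ end in (a) or (b), and at most one ends in (e). Each ending in (d) halves the record, so by (3.4) there are at most $\log_2(\|g_0\|/\varepsilon)\le C\ell$ of these. Hence $\nu-e\le C(D+\ell)\ell$. ∎

**Theorem 3.1** *Suppose that H 2.1 and H 2.2 hold. For $0<\varepsilon<\|g_0\|$, let $N(\varepsilon)$ be the number of evaluations made until the algorithm has found a point with $\|g\|\le\varepsilon$.*

*(i) The algorithm either stops at a stationary point or generates an infinite sequence with $\sum_k\|g_k\|^2<\infty$. In the latter case $\lim_{k\to\infty}\|g_k\|=0$.*

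*(ii) For every curvature bound $(\rho,\kappa,Q)$ of $f$ with $\rho>0$,*

$$N(\varepsilon)\le C\sqrt\kappa\,\Big(\frac{\rho\Delta}{\varepsilon^2}+(D+\ell)\ell^5\Big).$$

*(iii) For every curvature bound $(0,\kappa,Q)$ of $f$,*

$$N(\varepsilon)\le C\sqrt\kappa\,\Big(\ln\frac{\|g_0\|}\varepsilon+(1+D)\ell_0^5\Big).$$

*The constant $C$ is absolute. The algorithm is given none of $L,\rho,\kappa,Q,\Delta,\varepsilon$.*

Proof. Each stage is finite and contains an iteration. Summing the inequality of Lemma 3.1 proves (i).

Fix a curvature bound, and let $(\sigma_*,\eta_*,T_*)$ be its matched triple. Its height $h_*$ is at most $C\ell_0$ if $\rho=0$, and at most $C\ell$ if $\rho>0$. Consider a stage that ends with $\gamma>\varepsilon$ and has

$$W\ge W_1:=20h_*^4T_*(X+1).$$

The matched triple then has allowance $A>X$. By Lemma 3.4, its run cannot end through the rule $\nu\ge A+e$. So the sweep containing this triple is cut off during its run or before it.

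Credits are nondecreasing integers, so every run satisfies $\nu\le A+e$. Sum over the runs performed in this sweep and use (2.9):

$$2W\le\sum T\nu\le W+\sum Te,\qquad\text{so}\qquad\sum Te\ge W.\tag{3.7}$$

Let $\rho>0$. By the order of the second sweep, all these runs have $\sigma T\le\sigma_*T_*$. In a productive iteration, $f(x_{k+1})\le F(u_1)\le f(x_k)-\delta_1$, and

$$\delta_1\ge\frac{\varepsilon^2}{128\sigma}\ge\frac{T\varepsilon^2}{128\sigma_*T_*}.$$

The total decrease is at most $\Delta$, so (3.7) gives

$$W\le W_2:=128\sigma_*T_*\Delta\varepsilon^{-2}\le C\sqrt\kappa\,\rho\Delta\varepsilon^{-2}.$$

Let $\rho=0$. By the order of the first sweep, all these runs have $T\le T_*$. Their credits sum to at most $2\log_2(\|g_0\|/\varepsilon)$. Now (3.7) gives

$$W\le W_2:=2T_*\log_2(\|g_0\|/\varepsilon).$$

In both cases, every stage that ends with $\gamma>\varepsilon$ has $W\le\max\{W_1,W_2\}$. The budgets double, and a stage has work at most $6W$. So the total work until $\gamma\le\varepsilon$ is at most $C(W_1+W_2)$.

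Each cycle uses at most $2T$ evaluations. Each iteration contains a cycle and uses one more evaluation, apart from rejected trials in (2.5). By Lemma 3.1, there are at most $\log_2(1/\underline\alpha)\le C\ell_0$ such trials altogether. Hence $N(\varepsilon)\le C(W_1+W_2+\ell_0)$, which gives (ii) and (iii). ∎

## IV. EXAMPLES

The comparisons in this section are analytic. No numerical experiments were carried out.

**Example 1 (Euclidean constants).** Let $f$ be bounded below, let $g$ be $L$-Lipschitz on $R^n$, and let $f+\frac m2\|\cdot\|^2$ be convex with $0<m\le L$. The choice $m=L$ is always valid. Then $(2m,3L/m,3LI)$ is a curvature bound with $D=0$, and

$$N(\varepsilon)\le C\big(\sqrt{Lm}\,\Delta\varepsilon^{-2}+\sqrt{L/m}\,\ell^6\big).$$

This bound does not depend on $n$, and its leading term is that of [9].

**Example 2 (a nonconvex problem with a hidden linear map).** Let $f(x)=\varphi(Jx)+r(x)$, where $J$ is any matrix. Suppose that $\varphi$ is uniformly convex with modulus $1$ and has a $\kappa$-Lipschitz gradient, with $\kappa\ge3$. Suppose also that $r$ is bounded below and has an $m$-Lipschitz gradient, with $m>0$. The algorithm sees only $f$ and $g$.

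For full $\mathcal S$, the triple $(2m,\kappa,\kappa(J^TJ+mI))$ is a curvature bound, and $D\le n\ln(1+\|J\|^2/m)$. The leading term is

$$\sqrt\kappa\,m\Delta\varepsilon^{-2},$$

which depends on neither $\|J\|$ nor $n$. The Euclidean term $\sqrt{Lm}\,\Delta\varepsilon^{-2}$, with $L=\kappa\|J\|^2+m$, is larger by a factor of at least $\|J\|/\sqrt m$. If $J$ is diagonal, the version with $O(n)$ storage suffices.

Measuring the Hessian at one point does not give this result. Under (1.3), that preconditioner guarantees only the condition number $\kappa^2$, and hence the factor $\kappa$ after acceleration.

**Example 3 (uniform convexity).** Let $f$ be uniformly convex with a Lipschitz gradient on $R^n$. Let $\kappa_*\le L/M$ be the infimum of $\kappa$ over its curvature bounds with $\rho=0$. Since $\ell_0$ does not depend on $\varepsilon$,

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le C\sqrt{\kappa_*}.$$

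Table 1: Order of the coefficient of $\ln(1/\varepsilon)$ for uniformly convex functions.

| Method | Coefficient |
|---|---|
| Shi, Chen and Zhu [1] | no rate given |
| Euclidean acceleration [6, 7] | $\sqrt{L/M}$ |
| Multidimensional backtracking, diagonal [13] | $\sqrt n\,\kappa_*$ |
| Online scaling [14] | $\kappa_*$ |
| Theorem 3.1 | $\sqrt{\kappa_*}$ |

**Example 4 (limits to improvement).** The classical lower bound [25] implies the following. For every deterministic method, every $N$ and every $\omega\ge2$, there is a quadratic in dimension $O(N)$, with Hessian spectrum in $[1,\omega]$, on which the first $N$ gradients have norm at least $C^{-1}\exp(-CN/\sqrt\omega)\|g_0\|$.

Taking $Q=\omega I$ shows that the leading term in (iii) is optimal up to a constant. Next let $\omega=N^2$, let $\mathcal S$ be full, and take $Q$ equal to the Hessian. Then $\kappa=1$ and $D=O(N\ln N)$, so the power of $D$ in (iii) cannot be lowered.

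## V. CONCLUSION

Under H 2.1 and H 2.2 alone, the method satisfies $\|g_k\|\to0$. Under a curvature bound on $R^n$, its leading cost is that of an accelerated method supplied with the best fixed preconditioner in $\mathcal S$, for nonconvex as well as uniformly convex functions. Learning the preconditioner and the parameters costs only an additive term. We have not optimized the constants or the logarithms, and we leave open whether that term needs the product $\sqrt\kappa\,D$.
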